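# Constant-factor optimality of uncoded layered streaming over undirected information-centric networks without recoding

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information centric networking (ICN); Dynamic adaptive streaming (DAS); Multi-rate multicast; Network capacity; Steiner tree packing

## Abstract

Adaptive streaming over information-centric networking (ICN) relies on layered video, caches and request aggregation. We ask how much bandwidth is lost by forwarding the layers as they are, instead of coding them. The setting is one layered video on an undirected network, with caches that hold prefixes of the layers and routes that do not depend on the video content. We prove that if routers do not recode, any demands that can be met by coding at the providers can also be met by plain forwarding with a constant factor more capacity. The constant is large, but it is independent of the network, the clients, the caches and the number of layers. If packets pass through at most $d$ generations of coding, the factor is $O(1+\log d)$. The same bound holds against arbitrary lossy codecs for a memoryless finite-variance source at one server, under squared error and at rates of at least one bit per sample. Cut-set bounds cannot give these results, because they can be loose by a factor logarithmic in the number of clients. The proof rests on an inequality for a length-weighted entropy of packets.

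## 1. Introduction

Video is watched on devices and access links that differ widely, so one title has to be delivered at many bitrates at once. Dynamic adaptive streaming (DAS) with scalable coding does this with a base layer and several enhancement layers. ICN suits such traffic, since requests for the same name are aggregated and routers can answer from their caches (Zhang et al., 2014).

Wang et al. (2020) express these features as a flow control problem, in which a link carrying one video to several clients is charged only the largest of their rates. They extend the model to multipath delivery by adding up each client's rates over its interfaces, and leave the joint optimization of routing to future work. Once routes are free, two questions arise:

1) Which bitrates can the network actually deliver? A client needs different data on its different paths, while aggregation needs the clients on a link to want the same data. The maximum-rate constraint ignores this conflict.
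2) Is forwarding the layers as they are the right design? ICN routers copy packets without changing them, but a provider may publish anything. It could mix the layers in coded packets, or replace them with multiple descriptions.

For one bitrate, coding gains at most a factor of two in an undirected network (Li et al., 2009). For $K$ layers, the published general bounds known to us are $2K$, obtained layer by layer, and a logarithm of the network size (Braverman and He, 2025). This paper removes both dependences when routers do not recode. The contributions are as follows:

(1) For one layered video on an undirected network, with prefix caches and content-independent routes, plain forwarding needs at most $O(1+\log d)$ times the capacity of any scheme with $d$ generations of coding (Theorem 1). For ICN without recoding, $d=1$, and this determines the required capacity up to an absolute constant on every instance.

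(2) The converse comes from an entropy inequality that adds up the costs of different layers, even where they use the same links (Theorem 2).

(3) Layering itself is nearly optimal. For a memoryless finite-variance source at one server, with squared error and rates of at least one bit per sample, the bound extends to every codec (Theorem 3).

(4) The multipath maximum-rate model can underestimate the capacity needed by schemes of bounded depth by a factor $\Omega(\log n)$, where $n$ is the number of clients (Section 7.1).

Section 2 reviews related work and Section 3 describes the scenario. Section 4 formulates the problem. Sections 5 and 6 give the route construction and the main results. Section 7 examines extremal topologies and Section 8 concludes.

## 2. Related work

### 2.1. Coding and routing in undirected networks

Ahlswede et al. (2000) showed that coding attains the smallest max-flow when all clients want the same data. In undirected networks the gain over tree packing is at most two (Li et al., 2009) and is governed by a Steiner tree relaxation (Agarwal and Charikar, 2004). These results concern one message. They do not prevent a coded packet from serving many layers at once.

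Braverman and He (2025) showed that this effect is real for independent messages. Their sampling construction uses one server and no recoding, and gains $\Omega(\log k/\log\log k)$ with $k$ messages. Zhang et al. (2026) showed that coding also has unbounded gain for multiple unicasts. A constant bound must therefore use the nesting of video layers.

### 2.2. Layered delivery

Albanese et al. (1996) and Yeung and Zhang (1999) proved that coding the layers separately is optimal when every set of packets of a given size must yield the same layers. Their converses condition on one layer after another, as ours does. However, they depend on a symmetry that a general network lacks.

Kim et al. (2010) and Bérczi-Kovács and Király (2017) design inter-layer network codes, but do not give a constant-factor converse for arbitrarily many layers. Charikar et al. (2004) approximate the cheapest multi-rate tree by rounding rates geometrically, and Rainer et al. (2016) benchmark ICN streaming with a multicommodity flow. Neither benchmark includes coding.

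Tian et al. (2014) reduce lossy multicast approximately to multicast of nested messages, using noisy copies of the source in the manner of Ozarow (1980). We borrow that device for Theorem 3. Their reduction leaves the capacity for nested messages undetermined.

Our other tools are the moats of primal-dual network design (Goemans and Williamson, 1995) and the convex extension of a submodular function (Edmonds, 1970; Lovász, 1983).

## 3. Scenario description

Consider a server linked to three routers, and three clients, each linked to a different pair of routers. All nine links have unit capacity. Every client has two disjoint paths, so the multipath model admits bitrate 2.

Plain forwarding cannot deliver this. A tree joining the server to all clients uses at least five links, so the bitrate is at most $9/5$. The server can instead send $A$, $B$ and $A\oplus B$ to the three routers, and every client then decodes both $A$ and $B$. No router has changed a packet.

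With heterogeneous clients there are more possibilities. One packet may help a phone decode the base layer and a television decode the top layer. Caches holding low representations may publish their own combinations. The question is whether these savings accumulate as layers are added.

## 4. Problem formulation

Logarithms are to base two. Table 1 lists the main notation.

**Table 1.** Notation.

| Symbol | Description |
|---|---|
| $c_e,\ \ell_e$ | Capacity and auxiliary length of link $e$ |
| $x_t,\ \kappa_v$ | Bitrate requested by client $t$, and bitrate stored at node $v$ |
| $M(u)$ | Video representation of bitrate $u$ |
| $X_p,\ o_p,\ T_p$ | Content, origin and route of packet $p$ |
| $Y_t$ | Contents of all packets whose routes contain $t$ |
| $d$ | Coding depth |

### 4.1. Coded delivery

The network is a finite connected undirected graph with capacities $c_e>0$. The video is a sequence of independent uniform bits. For block length $b$, the representation $M(u)$ consists of the first $\lfloor bu\rfloor$ bits.

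Client $t$ requests $M(x_t)$. Node $v$ initially stores $M(\kappa_v)$, where $\kappa_v\ge0$, and at least one node has $\kappa_v\ge\max_t x_t$.

A *scheme of depth $d$* is a finite set of packets. Packet $p$ has an origin $o_p$, a route $T_p$ that is a tree containing $o_p$, and a depth in $\{1,\dots,d\}$. These data do not depend on the video content. The content $X_p$ takes finitely many values. It is an arbitrary function of what $o_p$ initially stores and of the packets of smaller depth whose routes contain $o_p$. The capacity constraint is

$$\sum_{p:\,e\in T_p}H(X_p)\le b\,c_e\qquad\text{for every link } e. \tag{1}$$

Copying a packet, or caching it and forwarding it later, does not increase its depth. Thus $d=1$ covers arbitrary coding at the providers, with no recoding.

The demands are *deliverable at depth $d$* if there are such schemes with $b\to\infty$ in which every client recovers $M(x_t)$ from $Y_t$ and $M(\kappa_t)$ with vanishing error probability.

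### 4.2. Plain forwarding

The numbers $x_t$ and $\kappa_v$ cut the video into finitely many layers. *Plain forwarding* splits each layer fractionally among forests. Each forest joins every client that needs the layer to some node that stores it. The load of a link is the total rate of the forests using it.

Given link lengths $\ell$, let $\mathrm{St}(u)$ be the least length of a forest joining every client with $x_t\ge u$ to some node with $\kappa_v\ge u$. Put

$$W(\ell)=\int_0^\infty \mathrm{St}(u)\,du,\qquad \Phi(\ell)=\sum_e c_e\ell_e .$$

**Lemma 1.** *If $W(\ell)\le\Gamma\,\Phi(\ell)$ for all positive lengths $\ell$, then plain forwarding meets the demands with capacities $\Gamma c$.*

**Proof.** The load vectors of plain forwarding form a compact convex set, whose minimum in a direction $\ell\ge0$ is $W(\ell)$. If this set misses $\{y:y\le\Gamma c\}$, separation gives $\ell\ge0$ with $W(\ell)>\Gamma\Phi(\ell)$. By continuity, $\ell$ may be taken positive. □

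From now on $\ell$ is fixed and positive. Each link is viewed as a segment of length $\ell_e$. Distances and diameters refer to the resulting path metric, and $|U|$ is the total length of a set $U$ of points.

## 5. Route construction

We construct cheap forests together with a geometric certificate of their cost.

A *moat* $a$ consists of a nonempty set of nodes $C_a$, its *core*, and a radius $R_a$ that is an integer power of two. Put

$$\rho_a(z)=\operatorname{dist}(z,C_a),\qquad N_a=\{z:\rho_a(z)\le R_a\}.$$

The *ring* of $a$ is $\{z:R_a/2<\rho_a(z)<R_a\}$. We write

$$a\prec a'\quad\text{if}\quad R_a<R_{a'}\ \text{ and }\ \operatorname{diam}N_a<2R_{a'}.$$

### 5.1. Algorithm for one group of requests

The input is a nonempty set $Q$ of root nodes and finitely many terminals $(v_i,h_i)$. Here $v_i$ is a node and $h_i>0$ is its *slack*.

**Algorithm 1 (moat growth).** Set $A=Q$. Let $R$ run upward through the powers of two, starting below every $2h_i$, until all terminals are attached. In each round:

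1. Each terminal with $R/2<2h_i\le R$ enters as a singleton cluster.
2. While two clusters are at distance less than $4R$, buy a shortest path between them and merge them.
3. While some cluster $C$ has $\operatorname{dist}(C,A)<\max\{4R,\operatorname{diam}C\}$, attach it: buy a shortest path to $A$, add its nodes to $A$, and delete the cluster.
4. Record a moat $(C,R)$ for each remaining cluster.

Finally, prune the bought links to a forest $F$ in which every terminal lies in a tree with exactly one root.

**Proposition 1.** *The output satisfies the following.*

(i) $|F|\le16\sum_aR_a+32\sum_ih_i$.

(ii) *Each core consists of terminals of slack at most $R_a/2$, and $N_a$ contains no root.*

(iii) *The rings are pairwise disjoint.*

(iv) *If $a$ is recorded, and $a'$ is any moat with $C_{a'}\subseteq Q$ whose ring meets that of $a$, then $a\prec a'$.*

**Proof.** See Appendix A. □

### 5.2. Algorithm for all representations

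A *request* is a triple $(v,x,h)$ with $x>\kappa_v$, such that some client with $x_t\ge x$ lies within distance $h$ of node $v$. We call $x$ its demand and $h$ its slack.

The *size* $\sigma$ of a request is the power of two with

$$128\sigma\le x-\kappa_v<256\sigma .$$

Its *type* is $\tau=(\sigma,m)$, where $m=\lfloor x/\sigma\rfloor$. The root set $Q_\tau$ of this type consists of:

- the *stocked* nodes, meaning those with $\kappa_v\ge(m-3)\sigma$;
- the nodes of requests with size at least $\sigma$ and demand at least $(m+1)\sigma$.

A node storing the whole requested video is always stocked, so $Q_\tau$ is nonempty.

**Algorithm 2 (request forwarding).** Fix $\varepsilon>0$. Start with the requests $(t,x_t,\varepsilon)$ for all clients with $x_t>\kappa_t$. Process the types in order of decreasing size. For each type $\tau$:

1. Run Algorithm 1 on its requests with roots $Q_\tau$. Call the forest $F_\tau$.
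2. For each tree $T$ of $F_\tau$ that contains a request of type $\tau$ and has a stocked root $v'$, take such a request $(v,x,h)$ of largest demand. If $x>\kappa_{v'}$, create the request $(v',x,h+|T|)$.

Thus a cache that lacks only the top of a representation requests the missing part itself. The slack records how far away the real client may be.

For a moat $a$ recorded for type $(\sigma,m)$, set $\sigma_a=\sigma$ and $u_a=(m-2)\sigma$. Its *class* is $\log\sigma \bmod 8$.

**Proposition 2.** *Algorithm 2 terminates, and its moats satisfy the following.*

(i) $W(\ell)\le12336\sum_a\sigma_aR_a+O(\varepsilon)$, *where the last constant depends only on the demands.*

(ii) *Every node $v\in N_a$ has $\kappa_v\le u_a$. Some client $t_a$ has $\rho_a(t_a)\le R_a/2$ and $x_{t_a}\ge u_a+\sigma_a$.*

(iii) *If two moats of the same class have intersecting rings, they can be named $a,a'$ so that $a\prec a'$ and $u_a+\sigma_a\le u_{a'}$.*

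**Proof.** See Appendix B. □

Part (iii) is where the nesting of layers is used. Within a class, wherever two rings meet, the smaller one concerns a lower part of the video.

## 6. Main theoretical results

### 6.1. Capacity analysis

Put $\gamma(d)=22\,(6+\lceil\log d\rceil)$.

**Theorem 1.** *In the model of Section 4, suppose the demands are deliverable at depth $d$ with capacities $c$. Then plain forwarding meets the same demands, from the same caches, with capacities $\Gamma(d)\,c$, where*

$$\Gamma(d)=10^5\gamma(d)=O(1+\log d).$$

The cut-set bound charges each moat to the links in its ring. A link can lie in many rings, and so can be charged many times. The next inequality avoids this.

**Theorem 2.** *Consider a scheme of depth $d$ satisfying (1), where the stored contents may be arbitrary random variables. Take a finite family of moats. Give each moat a node $t_a$ with $\rho_a(t_a)\le R_a/2$, and random variables $M_a^-,M_a^+$ such that $M_a^-$ is a function of $M_a^+$. Suppose that:*

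(a) *the content initially stored at each node of $N_a$ is a function of $M_a^-$;*

(b) *any two moats with intersecting rings can be named $a,a'$ so that $a\prec a'$ and $M_a^+$ is a function of $M_{a'}^-$.*

*Then*

$$\sum_aR_a\,I(Y_{t_a};M_a^+\mid M_a^-)\le\gamma(d)\,b\,\Phi(\ell). \tag{2}$$

**Proof.** See Appendix C. □

The idea is simplest for $d=1$. For a region of the network, take the joint entropy of the packets that travel more than $\lambda$ inside it, and integrate over $\lambda$. This quantity cannot increase when regions are merged. The packets that bring a new layer to a client all cross the ring around it. Conditioning on that layer therefore lowers the quantity by the rate of the layer times the width crossed. Alternating merging and conditioning adds up these decreases, with no loss from one layer to the next.

**Proof of Theorem 1.** Fix $\ell$ and $\varepsilon$, and run Algorithm 2. Set $M_a^-=M(u_a)$ and $M_a^+=M(u_a+\sigma_a)$. By Proposition 2, each of the eight classes satisfies the hypotheses of Theorem 2.

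Client $t_a$ recovers $M_a^+$, and its own cache is a function of $M_a^-$. Fano's inequality gives

$$I(Y_{t_a};M_a^+\mid M_a^-)\ge b\sigma_a-o(b).$$

The moats do not depend on $b$. Summing (2) over the classes and letting $b\to\infty$ yields

$$\sum_a\sigma_aR_a\le8\gamma(d)\Phi(\ell).$$

Proposition 2(i), with $\varepsilon\to0$, now gives $W(\ell)\le98688\,\gamma(d)\Phi(\ell)$. Lemma 1 completes the proof. □

If every node stores either all of the video or none of it, the factor can be moved from capacities to rates. Plain forwarding then delivers $x_t/\Gamma(d)$ to every client on the original network.

The theorem also covers full-duplex links with equal capacity in both directions, with factor $2\Gamma(d)$. A scheme on such links satisfies (1) with $2c$.

### 6.2. Arbitrary codecs

So far the video was already layered. Now let one server store $b$ independent samples of a real random variable $S$ of finite variance, and let the other nodes store nothing. Packets are defined as before, so they may carry multiple descriptions, simulcast versions or transcoded streams. Let $\mathcal R(D)$ be the rate-distortion function of $S$ under squared error.

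**Theorem 3.** *Suppose a scheme of depth $d$ on an undirected network satisfies (1) and gives each client mean squared error at most $D_t>0$ per sample, where $\mathcal R(D_t)\ge1$. Then, for every $\eta>0$ and all large block lengths, a layered source code with plain forwarding attains distortions $D_t+\eta$ with capacities $129\,\gamma(d)\,c$.*

**Proof.** See Appendix D. □

## 7. Performance evaluation

The evaluation is analytic. The first topology shows that Theorem 1 goes beyond cut-set bounds. The second shows that it fails on directed networks.

### 7.1. Diamond topology

We use the graphs of Imase and Waxman (1991). Start from one link with the server at one end. In each of $K$ steps, replace every link by two parallel paths of two links. The result has $4^K$ links, each given unit capacity and unit length. The $2\cdot4^{i-1}$ nodes created in step $i$ are clients with demand $2^{K-i}$. There are no caches.

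Each link present after step $i$ becomes a subgraph with $2^{K-i}$ link-disjoint paths between its ends. Hence every client has as many link-disjoint paths to the server as its demand. The demands therefore satisfy all cut-set bounds and the multipath maximum-rate constraint.

The clients of step $i$ are at distance at least $2^{K-i}$ from each other and from the server. A tree joining them to the server has length at least $2^{K-i-1}$ in the ball of that radius around each of them. All of them need the positions in $(2^{K-i-1},2^{K-i}]$. Thus

$$W(\ell)\ge\sum_{i=1}^K 2\cdot4^{i-1}\cdot2^{K-i-1}\cdot2^{K-i-1}=\frac K8\,\Phi(\ell).$$

Plain forwarding needs the capacities multiplied by at least $K/8$. By Theorem 1, every scheme of depth $d$ needs a multiplier of at least $K/(8\Gamma(d))$. There are fewer than $4^K$ clients, so this is $\Omega(\log n)$ for fixed $d$.

### 7.2. Directed topology

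This example adapts the Hadamard code used by Braverman and He (2025). Layer $L_j$ has $2^j$ bits, for $0\le j<K$. The server has a unit-capacity arc to each router $(w,y)\in\{0,1\}^K\times\mathbb Z_{2^K}$, and sends it the bit

$$\bigoplus_j w_j\,L_j[y\bmod 2^j].$$

For each $(j,w,y)$, a client requests layers $0,\dots,j$. It has unit-capacity arcs from the routers $(w,y+z)$ and $(w\oplus e_i,y+z)$, for $i\le j$ and $0\le z<2^i$, where $e_i$ is a unit vector. Each such pair reveals one bit of $L_i$, so all demands are met at depth one.

A client of level $j$ sees fewer than $3\cdot2^j$ routers, and by symmetry every router is seen by equally many such clients. Any scheme that treats layer $j$ separately must therefore give it an average rate of at least $1/3$ on the server's arcs. It needs capacity at least $K/3$. On directed networks, the savings from mixing layers do accumulate.

## 8. Conclusion

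For one layered video on an undirected network with prefix caches and content-independent routes, forest packing determines the capacity needed without recoding up to an absolute constant. A gain of $G$ over plain forwarding requires coding depth exponential in $G$ as $G$ grows. Under the source assumptions of Theorem 3, changing the codec does not avoid this. Multipath flow control for ICN DAS can thus be based on forest packing, whereas the maximum-rate constraint can be wrong by an unbounded factor.

The constants have not been optimized, and for a small number of layers the elementary bound $2K$ is numerically better. The results concern long-run rates and say nothing about delay. We have not determined the best constant for $d=1$ or the best dependence on $d$.

## Appendix A. Proof of Proposition 1

(i) Consider the round with radius $R$. After step 1, the number of clusters equals the number of moats recorded with radius $R/2$ plus the number of entering terminals. An entering terminal has $R<4h_i$. Every purchase reduces the number of clusters by one. Hence the paths shorter than $4R$, summed over all rounds, have total length at most $8\sum_aR_a+16\sum_ih_i$.

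Any other path attaches a cluster $C$ and is shorter than $\operatorname{diam}C$. This diameter is at most the total length of the merging paths that formed $C$. Each merging path belongs to one attached cluster, so these attachments at most double the total.

(ii) The bound on slack follows from step 1. By step 3,

$$\operatorname{dist}(C_a,Q)\ge\max\{4R_a,\operatorname{diam}C_a\}, \tag{A.1}$$

so $N_a$ contains no root.

(iii) Let $a\ne a'$ and $R_a\le R_{a'}$. When $a'$ is recorded, the cluster of $a$ has either been attached or is part of a current cluster.

If that cluster is $C_{a'}$, then $R_a\le R_{a'}/2$. On the ring of $a$ we then have $\rho_{a'}\le\rho_a<R_{a'}/2$. Otherwise, steps 2 and 3 give $\operatorname{dist}(C_a,C_{a'})\ge4R_{a'}$. In both cases the rings are disjoint.

(iv) A common point of the rings and (A.1) give

$$\max\{4R_a,\operatorname{diam}C_a\}\le\operatorname{dist}(C_a,C_{a'})<R_a+R_{a'}.$$

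Thus $3R_a<R_{a'}$, and

$$\operatorname{diam}N_a\le\operatorname{diam}C_a+2R_a<3R_a+R_{a'}<2R_{a'}.\qquad □$$

## Appendix B. Proof of Proposition 2

A request created while processing $(\sigma,m)$ has

$$x-\kappa_{v'}<(m+1)\sigma-(m-3)\sigma=4\sigma .$$

Its size is a power of two below $\sigma/32$, and hence is at most $\sigma/64$. So all requests of size at least $\sigma$ exist before size $\sigma$ is processed, and $Q_\tau$ is well defined.

Every demand is one of the original $x_t$. Only finitely many sizes can therefore occur, and the algorithm terminates.

(i) Call $((m-256)\sigma,(m+1)\sigma]$ the *window* of type $(\sigma,m)$. It contains $(\kappa_v,x]$ for every request $(v,x,h)$ of that type. Let $E_u$ be the union of the forests whose windows contain $u$.

We claim that $E_u$ joins the node $v$ of any request with demand $x\ge u$ to a node storing position $u$. If $\kappa_v\ge u$, there is nothing to prove. Otherwise the forest of this request lies in $E_u$ and joins $v$ to a root $v'$.

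- If $v'$ is not stocked, it has a request of larger demand.
- If $v'$ is stocked, then either $\kappa_{v'}\ge x$, or $v'$ has a request of demand at least $x$ and of smaller size.

Continuing in this way, each step increases the demand, or preserves it and decreases the size. The process ends, which proves the claim. Integrating over $u$,

$$W(\ell)\le257\sum_{\tau=(\sigma,m)}\sigma\,|F_\tau|. \tag{B.1}$$

Let $B=\sum_a\sigma_aR_a$. Let $\Sigma$ be the sum of size times slack over all requests, and let $\Sigma_0=O(\varepsilon)$ be the contribution of the initial ones. Proposition 1(i) gives

$$\sum_\tau\sigma|F_\tau|\le16B+32\Sigma.$$

Each tree creates at most one request. The requests created by type $\tau$ thus have total slack at most $|F_\tau|$ plus the total slack of type $\tau$. Their sizes are at most $\sigma/64$, so

$$\Sigma\le\Sigma_0+\frac{16B+33\Sigma}{64}.$$

It follows that $\Sigma\le3\Sigma_0+B$. Then (B.1) gives $W(\ell)\le257\cdot48\,B+O(\varepsilon)$.

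(ii) No node of $N_a$ is a root, so each has $\kappa_v<(m-3)\sigma<u_a$. The core contains a request of slack at most $R_a/2$ and demand at least $m\sigma>u_a+\sigma_a$. Its client serves as $t_a$.

(iii) By Proposition 1(iii), the two moats have different types $\tau=(\sigma,m)$ and $\tau'=(\sigma',m')$. Write $u=(m-2)\sigma$ and $J=(u,u+\sigma]$, and define $u',J'$ likewise.

Suppose first that $\sigma=\sigma'$, and say $m<m'$. Then $J$ lies below $J'$. The requests of type $\tau'$ have demand at least $(m+1)\sigma$, so their nodes lie in $Q_\tau$. Proposition 1(iv) applies.

Otherwise we may assume $\sigma'\le\sigma/256$, since the classes agree. Two implications hold.

- If $u'\ge u$, the node of any request of type $\tau'$ stores more than $(m'-256)\sigma'>u'-\sigma\ge(m-3)\sigma$. It therefore lies in $Q_\tau$.
- If $u'+\sigma'\le u+\sigma$, any request of type $\tau$ has demand at least $u+2\sigma\ge u'+3\sigma'=(m'+1)\sigma'$. Its node therefore lies in $Q_{\tau'}$.

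The intervals are dyadic, so $J'$ lies above $J$, below $J$, or inside $J$. In the first two cases, the corresponding implication and Proposition 1(iv) give the assertion. In the third case both implications hold. Each radius would then be smaller than the other, which is impossible. □

## Appendix C. Proof of Theorem 2

We first introduce the length-weighted entropy. For a set $P$ of packets, write $X_P=(X_p)_{p\in P}$. For nonnegative packet weights $w$ and a random variable $Z$, define

$$\Psi(w\mid Z)=\int_0^\infty H\big(X_{\{p:\,w(p)>\lambda\}}\mid Z\big)\,d\lambda .$$

This is the Lovász extension of conditional entropy. It is nonnegative, is at most $\sum_pw(p)H(X_p)$, and does not increase under further conditioning.

**Lemma 2.** *We have $\Psi(w+w'\mid Z)\le\Psi(w\mid Z)+\Psi(w'\mid Z)$. If $w\ge\eta$ on a set $P$ of packets, then for any random variable $M$,*

$$\Psi(w\mid Z)-\Psi(w\mid Z,M)\ge\eta\,I(X_P;M\mid Z).$$

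**Proof.** For an ordering $\pi$ of the packets, let $H_p^\pi$ be the entropy of $X_p$ given $Z$ and all earlier packets. For every set $P$ we have $\sum_{p\in P}H_p^\pi\le H(X_P\mid Z)$, with equality on initial segments. Integrating over the level sets of $w$ gives

$$\Psi(w\mid Z)=\max_\pi\sum_pw(p)H^\pi_p,$$

and the maximum is attained by ordering by decreasing weight. A maximum of linear functions is subadditive.

The difference in the second statement equals $\int_0^\infty I(X_{\{w>\lambda\}};M\mid Z)\,d\lambda$. The level set contains $P$ whenever $\lambda<\eta$. □

We now prove the theorem. Write $I_a=I(Y_{t_a};M_a^+\mid M_a^-)$.

**Step 1: separating the scales.** Let $q=5+\lceil\log d\rceil$. Mark each power of two independently with probability $1/(q+1)$. Keep moat $a$ if $R_a$ is marked and no other power of two is marked in the interval

$$\big(\tfrac12\operatorname{diam}N_a,\ 16d\operatorname{diam}N_a\big].$$

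This interval contains at most $q$ powers of two, so $a$ is kept with probability at least $1/(e(q+1))$. Fix a marking for which

$$\sum_aR_aI_a\le e(q+1)\sum_{a\text{ kept}}R_aI_a. \tag{C.1}$$

From now on only kept moats are considered. Put $\delta_a=R_a/(4d)$. If $a\prec a'$, then $R_{a'}$ is marked, differs from $R_a$, and exceeds $\frac12\operatorname{diam}N_a$. It must therefore exceed $16d\operatorname{diam}N_a$. Hence

$$a\prec a'\quad\Longrightarrow\quad\operatorname{diam}N_a<\delta_{a'}/4. \tag{C.2}$$

**Step 2: splitting the information by depth.** For $i,k\in\{1,\dots,d\}$, put

$$r_{aik}=R_a/2+(i+d-k)\delta_a .$$

These radii lie in $[R_a/2+\delta_a,\ R_a-\delta_a]$. Let $P_{aik}$ be the set of packets of depth $k$ whose routes meet $\{\rho_a\le r_{aik}\}$. Define

$$Z_{aik}=\big(M_a^-,\ (X_{P_{aik'}})_{k'<k}\big),\qquad g_{aik}=I(X_{P_{aik}};M_a^+\mid Z_{aik}).$$

Every packet reaching $t_a$ belongs to $\bigcup_kP_{aik}$. The chain rule therefore gives

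$$\sum_{k=1}^dg_{aik}\ge I_a\qquad\text{for each } i. \tag{C.3}$$

Since $r_{aik'}\ge r_{aik}+\delta_a$ for $k'<k$, we also have the following fact.

(∗) *$Z_{aik}$ includes every packet of depth less than $k$ whose route meets $\{\rho_a\le r_{aik}+\delta_a\}$.*

Define the *band* and the *collar* by

$$B_{aik}=\{r_{aik}\le\rho_a\le r_{aik}+\delta_a/2\},$$

$$\widehat B_{aik}=\{r_{aik}-\delta_a/4<\rho_a<r_{aik}+3\delta_a/4\}.$$

For fixed $a$ and $k$, the $d$ collars are pairwise disjoint and lie in the ring of $a$.

Consider $p\in P_{aik}$. If $\rho_a(o_p)\le r_{aik}+\delta_a/2$, then $X_p$ is a function of $Z_{aik}$, by hypothesis (a) and (∗). Deleting these packets from $P_{aik}$ does not change the conditional mutual information $g_{aik}$. Let $P^*_{aik}$ be the set that remains.

A route in $P^*_{aik}$ is connected and crosses the band. Since $\rho_a$ is 1-Lipschitz,

$$|T_p\cap B_{aik}|\ge\delta_a/2\quad(p\in P^*_{aik}),\qquad g_{aik}=I(X_{P^*_{aik}};M_a^+\mid Z_{aik}). \tag{C.4}$$

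**Step 3: merging regions.** Fix $k$. For a set $U$ of points, let $w_U(p)=|T_p\cap U|$ if $p$ has depth $k$, and let $w_U(p)=0$ otherwise. These weights add over disjoint sets.

Process the pairs $(a,i)$ in order of increasing $R_a$. We maintain a family of pairwise disjoint *regions*, initially empty. Each region $U$ carries a random variable $Z_U$.

To process $(a,i)$, let $U_1,\dots,U_s$ be the current regions that meet $B_{aik}$. Replace them by

$$U=B_{aik}\cup U_1\cup\dots\cup U_s,\qquad Z_U=(Z_{aik},M_a^+).$$

The regions remain disjoint. We show by induction that

$$U\subseteq\widehat B_{aik},\qquad\text{and each }Z_{U_j}\text{ is a function of }Z_{aik}. \tag{C.5}$$

Suppose $U_j$ was created for $(a',i')$. By induction it lies in the collar of that pair. Different collars of one moat are disjoint, so $a'\ne a$. The two rings meet and $R_{a'}\le R_a$. Hypothesis (b) then says that $a'\prec a$ and that $M_{a'}^+$ is a function of $M_a^-$.

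The set $N_{a'}$ contains $U_j$, so it meets $B_{aik}$. By (C.2), it lies entirely in $\widehat B_{aik}$. This proves the first part of (C.5).

The variable $Z_{U_j}$ consists of $M_{a'}^-$, $M_{a'}^+$ and some packets of depth less than $k$ whose routes meet $N_{a'}$. By (∗), all these packets are included in $Z_{aik}$. This proves the second part.

**Step 4: the potential.** Let $O$ be the set of points outside all current regions, and define

$$\Pi=\sum_pw_O(p)H(X_p)+\sum_{\text{current }U}\Psi(w_U\mid Z_U).$$

This potential is always nonnegative. Initially it equals $\sum_{p\text{ of depth }k}|T_p|\,H(X_p)$.

When $(a,i)$ is processed, the new region $U$ is the disjoint union of $U_1,\dots,U_s$ and $U_0=B_{aik}\cap O$. Subadditivity and (C.5) give

$$\Psi(w_U\mid Z_{aik})\le\sum_pw_{U_0}(p)H(X_p)+\sum_{j=1}^s\Psi(w_{U_j}\mid Z_{U_j}).$$

The right side is exactly what this step removes from $\Pi$. By Lemma 2 and (C.4), the term that it adds satisfies

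$$\Psi(w_U\mid Z_U)\le\Psi(w_U\mid Z_{aik})-\frac{\delta_a}{2}\,g_{aik}.$$

So $\Pi$ falls by at least $\delta_ag_{aik}/2$. Summing over all steps,

$$\sum_{a\text{ kept}}\ \sum_{i=1}^d\frac{\delta_a}2\,g_{aik}\le\sum_{p\text{ of depth }k}|T_p|\,H(X_p).$$

Now sum over $k$. By (1), the right sides total at most $b\,\Phi(\ell)$. By (C.3) and $d\delta_a/2=R_a/8$, the left sides total at least $\frac18\sum_{a\text{ kept}}R_aI_a$. Together with (C.1) and $8e<22$, this proves (2). □

## Appendix D. Proof of Theorem 3

Let $\varphi(\theta)=I(S;S+\sqrt\theta\,G)$, where $G$ is an independent standard Gaussian. This function is continuous and nonincreasing on $(0,\infty)$, and tends to zero (Guo et al., 2005). Put $x_t=\varphi(D_t)$. The reconstruction $S+\sqrt{D_t}\,G$ has distortion $D_t$, so $x_t\ge\mathcal R(D_t)\ge1$.

We use the successive refinement theorem (Rimoldi, 1994; Effros, 1999). It states that for square-integrable $V_1,\dots,V_r$ jointly distributed with $S$, there are layered codes that asymptotically attain cumulative rates $I(S;V_1,\dots,V_i)$ and distortions $\mathbb E(S-V_i)^2$.

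Apply it to Gaussian-noise versions of $S$ with noise variances $D_t$, each coarser version being obtained from the next finer one by adding independent noise. The cumulative rates are then $x_t$. It therefore suffices to prove

$$W(\ell)\le128\,\gamma(d)\,\Phi(\ell)$$

for these rates. The factor $129/128$ absorbs the excess rate and rounding.

Give client $t$ the level $j=\lfloor\log x_t\rfloor\ge0$. For each level $j$, run Algorithm 1 on its clients with slack $\varepsilon$. The roots are the server and all clients of higher level. Let $F_j$ be the forest, and let $j_a$ be the level of moat $a$.

The forests with $2^{j+1}>u$ join every client with $x_t\ge u$ to the server. Hence

$$W(\ell)\le\sum_j2^{j+1}|F_j|\le32\sum_a2^{j_a}R_a+O(\varepsilon). \tag{D.1}$$

For $j$ from zero to the highest level, let $\theta_j$ be the largest solution of $\varphi(\theta)=2^j$. These numbers decrease with $j$, and a client of level $j$ has $D_t\le\theta_j$.

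Let $\mathbf S$ be the source block. Obtain $\mathbf V_j$ from it by adding independent Gaussian noise of variance $\theta_j$ to each sample. Couple these so that $\mathbf V_{j-1}$ is $\mathbf V_j$ plus independent noise. For a moat of level $j$, take

$$M_a^-=(\mathbf V_0,\dots,\mathbf V_{j-1}),\qquad M_a^+=(\mathbf V_0,\dots,\mathbf V_j),$$

and let $t_a$ be any client in its core. Proposition 1(ii)–(iv) verifies the hypotheses of Theorem 2.

Let $Y=Y_{t_a}$. Using the client's estimate, $\mathbf V_j$ can be predicted from $Y$ with mean squared error at most $D_{t_a}+\theta_j\le2\theta_j$ per sample. The Gaussian maximum-entropy bound gives $I(\mathbf S;\mathbf V_j\mid Y)\le b/2$. Since $Y$ is a function of $\mathbf S$,

$$I(Y;\mathbf V_j)=I(\mathbf S;\mathbf V_j)-I(\mathbf S;\mathbf V_j\mid Y)\ge b\,(2^j-\tfrac12).$$

For $j\ge1$, data processing gives $I(Y;M_a^-)\le b\,2^{j-1}$. For $j=0$, the variable $M_a^-$ is empty. In both cases,

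$$I(Y;M_a^+\mid M_a^-)\ge b\,2^{j-2}.$$

Theorem 2 now yields $\sum_a2^{j_a}R_a\le4\gamma(d)\Phi(\ell)$. Substitute this in (D.1), let $\varepsilon\to0$, and apply Lemma 1. □
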